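# A short proof of the adaptive regret bound for randomized allocation with arm elimination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qian and Yang (2016) showed that randomized allocation with arm elimination, tuned by Lepski's method, has nearly minimax regret in a bandit problem with covariates and unknown smoothness. We give a short, self-contained proof for the same algorithm. Its only concentration result is one Chernoff bound, and the regret is counted at a fixed covariate value and then integrated. The proof also allows a wider range of tuning constants, gives a logarithmic exponent that is attained in an example, and makes the dependence on the number of arms explicit.

**MSC subject classifications:** Primary 62G08; secondary 62L05.

**Keywords and phrases:** Contextual bandit, arm elimination, Lepski's method, self-similarity, regret bound.

## 1. Introduction

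In a multi-armed bandit problem (Robbins, 1952), a player repeatedly chooses one of several arms and sees only the reward of the chosen arm. When the arms are treatments or advertisements, the best choice may depend on who receives them. This leads to the bandit problem with covariates, studied parametrically by Woodroofe (1979) and nonparametrically by Yang and Zhu (2002).

For Hölder mean rewards under a margin condition, Rigollet and Zeevi (2010) gave a lower bound on the regret. Perchet and Rigollet (2013) matched it by eliminating arms on successively finer bins, using knowledge of the Hölder exponent. Qian and Yang (2016) estimated the exponent by the method of Lepski (1990) and passed the estimate to their algorithm of randomized allocation with arm elimination (RAAE). Their Theorem 5.1 says that this costs only a logarithmic factor under a self-similarity condition of the kind used by Giné and Nickl (2010).

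Later work treats other algorithms. Gur, Momeni and Wager (2022) showed that adaptation is impossible in general. Under self-similarity they obtained a logarithmic exponent that does not grow with the dimension, by combining a new selector with the guarantee of an existing policy. Cai, Cai and Li (2024) and Ma and Cai (2026) considered transfer learning and single-index rewards, respectively, with a fixed number of arms. We know of no later proof of the RAAE bound itself.

In this article, we prove that bound without importing any concentration inequality or regret bound. Three observations keep the proof short.

1. The noise in a bin and the random number of pulls there can be put in a single exponent. One Chernoff bound then serves both the selector and the elimination stages.
2. Self-similarity bounds the error of *every* histogram from below. Ruling out an overestimate of the smoothness therefore needs no further probability.
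3. It is enough to follow one best arm at one fixed covariate value. The regret becomes a single sum over stages.

Sections 2–4 describe the problem, the algorithm and the selector. Section 5 states the theorem and explains two points about its constants that the original statement leaves implicit. Section 6 compares the argument with earlier ones. Appendix A contains the whole proof. Appendix B shows by example that neither point about the constants can be ignored.

## 2. Problem setup

There are $l\ge2$ arms with mean reward functions $f_1,\dots,f_l$ on $[0,1]^d$, and the horizon is $N\ge2$. Let $\mathcal F_j$ be the history after round $j$. In round $j$, the player sees a covariate $X_j\sim P_X$ independent of $\mathcal F_{j-1}$, pulls an arm $I_j$, and receives $f_{I_j}(X_j)+\varepsilon_j$.

**Assumption 2.1.** *$P_X$ has a density that is at least $\underline c>0$ on $[0,1]^d$.*

**Assumption 2.2.** *There are $v,c>0$ such that, given $(\mathcal F_{j-1},X_j,I_j)$, the error $\varepsilon_j$ has mean zero and $r$th absolute moment at most $r!\,v^2c^{r-2}/2$ for every integer $r\ge2$.*

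These assumptions cover the model of Qian and Yang, in which the density is also continuous and bounded above and $(X_j,\varepsilon_j)$ is independent of the past.

Put $f^*=\max_i f_i$, and call $f^*(x)-f_i(x)$ the *gap* of arm $i$ at $x$. Let $w$ be the supremum of all gaps. Let $g(x)$ be the smallest positive gap at $x$, or $0$ if there is none. The cumulative regret is
$$R_N=\sum_{j=1}^N r_j,\qquad r_j=f^*(X_j)-f_{I_j}(X_j).$$

Let $\Sigma(\kappa,\rho)$ be the class of functions satisfying $|f(x)-f(y)|\le\rho\|x-y\|_\infty^\kappa$ for all $x,y$. The exponent $\kappa$ is unknown, but lies in a known interval $[\kappa_*,\kappa^*]\subset(0,1]$.

**Assumption 2.3.** *For some $\alpha\in(0,d/\kappa]$, $t_0\in(0,1)$ and $c_0>0$, we have $P_X(0<g\le y)\le c_0y^\alpha$ whenever $0\le y\le t_0$.*

After replacing $c_0$ by $c_0\vee t_0^{-\alpha}$, this inequality holds for all $y\ge0$.

## 3. Algorithm

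RAAE has a forced sampling step followed by $T+1$ stages. Stage $t\le T$ lasts $N_t$ rounds, and stage $T+1$ takes the remaining rounds. The values of $T$, $N_t$ and the forced sample size $n$ are given in section 5. Put $h_t=2^{1-t}$, and let $B_t(x)$ be the dyadic bin of width $h_t$ containing $x$.

**Step 0.** Pull each arm $n$ times, in a fixed order. Apply the selector of section 4 to each arm, and let $k$ be the smallest of the $l$ estimates. Set $S_0(x)=\{1,\dots,l\}$ for all $x$.

**Step 1.** In round $j$ of stage $t$, the active set is $S=S_{t-1}(X_j)$. An arbitrary regression method nominates one active arm. Pull each of the other active arms with probability $\pi_j=0.05\wedge|S|^{-1}$. Pull the nominated arm with the remaining probability, which is at least $\pi_j$.

**Step 2.** When stage $t\le T$ ends, let $\bar Y_{t,i}(x)$ be the average reward from arm $i$ over the rounds of that stage with covariate in $B_t(x)$. Form $S_t(x)$ by deleting from $S_{t-1}(x)$ each arm whose average is more than $4\rho h_t^k$ below the largest average. An arm with no such rounds has no average and is kept. Return to Step 1 for stage $t+1$.

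The sets $S_t(x)$ decrease with $t$, and $S_{t-1}$ is constant on $B_t(x)$. For the analysis we let the algorithm run past round $N$ if necessary, which does not change $R_N$.

## 4. Smoothness parameter selector

Consider one arm, with mean reward $f$, and its $n$ forced observations. The selector uses the integer levels $\tau$ from
$$\tau_*=\Big\lfloor\frac{\log_2n}{2\kappa^*+d}\Big\rfloor\quad\text{to}\quad\tau^*=\Big\lfloor\frac{\log_2n}{2\kappa_*+d}\Big\rfloor+1.$$
Let $\hat\theta_\tau$ be the histogram estimator of $f$ on the dyadic bins of width $u_\tau=2^{-\tau}$, with any value on empty bins. Fix constants $b_1>4\rho$ and $b_2>2\kappa^*+d$. Define $\kappa_\tau$ by $nu_\tau^{2\kappa_\tau+d}=1$, and set
$$z_\tau=b_1u_\tau^{\kappa_\tau}\log n=b_1(nu_\tau^d)^{-1/2}\log n.$$
The selected level and the smoothness estimate are
$$\hat\tau=\min\big\{\tau\in[\tau_*,\tau^*]:\|\hat\theta_\tau-\hat\theta_\sigma\|_\infty\le z_\sigma\text{ for all levels }\sigma>\tau\big\},$$
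$$\hat\kappa=\Big(\kappa_{\hat\tau}-\frac{b_2\log\log n}{\log n}\Big)\wedge\kappa^*.$$
Qian and Yang require $b_2>(2\kappa^*+d)^2/(2\kappa)$, which implies our condition on $b_2$.

Let $K_\tau f$ be the function obtained by averaging $f$ under $P_X$ on each bin of width $u_\tau$.

**Assumption 4.1.** *Every $f_i$ belongs to $\Sigma(\kappa,\rho)$. At least one of them is self-similar: for some $\rho_1,\tau_0>0$, it satisfies $\|K_\tau f-f\|_\infty>\rho_1u_\tau^\kappa$ for all $\tau\ge\tau_0$.*

From now on, $C$ is a positive constant that may change at each occurrence. It depends only on $d,\kappa_*,\kappa^*,w,b_1,b_2$ and the constants in the four assumptions.

**Proposition 4.1.** *Under Assumptions 2.1, 2.2 and 4.1, if $n\ge C$, then*
$$\kappa-\frac{b_2\log\log n+C}{\log n}\le k\le\kappa\tag{4.1}$$
*outside an event of probability at most $Cnl\exp\{-(\log n)^2/C\}$.*

## 5. Finite-time regret analysis

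We use the tuning analyzed by Qian and Yang. Put $c_*=\kappa_*/(2\kappa_*+d)$, $n=\lceil N^{c_*}\rceil$ and $q=2k+d$, and let
$$T=\min\Big\{t\ge1:h_t\le6\Big(\frac{l\log l}N\Big)^{1/q}\Big\},\qquad L_t=1\vee\log(Nh_t^q),\qquad N_t=\tilde\gamma_tL_th_t^{-q}.\tag{5.1}$$
Two numbers are fixed when stage $t$ begins. One is a lower bound $\tilde\pi_t>0$ for the possible values of $\pi_j$ in that stage, such as $0.05\wedge l^{-1}$. The other is $\tilde\gamma_t$, which makes $N_t$ an integer and satisfies
$$\max\Big\{\frac{8(v^2+c\rho/2)}{\underline c\rho^2\tilde\pi_t},\frac{56}{3\underline c\tilde\pi_t}\Big\}\le\tilde\gamma_t\le\gamma\tag{5.2}$$
for a constant $\gamma$. Since $\tilde\pi_1\le1/l$ and $\underline c\le1$, we have $\gamma\ge l$. For the finitely many $N$ at which some of these formulas can be undefined, any allocation may be used.

Write $\beta(y)=y(1+\alpha)/(2y+d)$.

**Theorem 5.1.** *Under Assumptions 2.1–2.3 and 4.1,*
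$$ER_N\le2wnl+C\,\frac\gamma l\,N\Big(\frac{l\log l}N\Big)^{\beta(\kappa)}(\log N)^{c_b},\qquad c_b=\frac{b_2d(1+\alpha)}{c_*(2\kappa+d)^2}.\tag{5.3}$$
*In particular, if $b_2\le(2\kappa^*+d)^2/\kappa$, then with $\tilde C=C\gamma$,*
$$ER_N\le\tilde CN\Big(\frac{l\log l}N\Big)^{\frac{\kappa(1+\alpha)}{2\kappa+d}}(\log N)^{c^*},\qquad c^*=\frac{d(1+\alpha)(2\kappa^*+d)^2}{\kappa\kappa_*(2\kappa+d)}.\tag{5.4}$$

Inequality (5.4) is the bound of Qian and Yang (2016, Theorem 5.1). The next two remarks explain how its constants must be read.

**Remark 5.1.** As in the original proof, $\tilde C$ depends on $\gamma$ and is otherwise free of $N$ and $l$. If $l$ grows, however, $\gamma$ must grow with it, and the natural choice is $\gamma=Cl$. Then (5.3) is uniform in $l$ and gives the stated rate plus the cost of forced sampling. That cost is absorbed when $l\le N^{1-c_*/(1-\beta(\kappa))}$. It cannot be dropped for all $l$: Example B.1 shows that (5.4) is false with a constant free of both $l$ and $\gamma$.

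**Remark 5.2.** The original paper states no upper bound on $b_2$, although $c^*$ does not involve $b_2$. Some upper bound is necessary, because the exponent $c_b$ is attained in Example B.2. The choice $b_2=2(2\kappa^*+d)$ meets both of our conditions and does not use the unknown $\kappa$.

## 6. Discussion

The original proof has five lemmas and uses three concentration inequalities: for the noise, for the number of observations in a bin, and for the bin averages of $f$. It defines families of arm sets and events along the tree of bins, and estimates the regret separately for three kinds of branch. Here Lemma A.1 replaces the first two inequalities, and the deterministic bound (A.3) removes the need for the third. The single sum (A.6) replaces the tree decomposition. The proof also needs no regret theorem for bandits without covariates, which is the starting point of Perchet and Rigollet (2013).

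The ingredients have clear precedents. Lemma A.1 is a form of the classical Bernstein–Chernoff calculation, and (A.3) is Lebesgue's lemma from approximation theory. Comparing levels a fixed distance apart under self-similarity follows Giné and Nickl (2010). Charging regret to the first failed stage comes from Perchet and Rigollet (2013) and is used by Qian and Yang. Wang (2026) gives a compact version of that device for linear bandits with a fixed action set. Suk and Kpotufe (2021) also track the quality of the active arms at each covariate value, with one confidence parameter for the whole horizon. Our contribution is to combine these devices so that neither pull counts nor bin-wise sets of good arms have to be controlled.

## Appendix A: Lemmas and proofs

**Lemma A.1.** *Let Assumption 2.2 hold. Fix an arm $i$ with $f_i\in\Sigma(\kappa,\rho)$, a bin $B$ of width $h$, a set $J$ of $m$ rounds, and $\delta>0$. Put $W_j=\mathbf 1\{X_j\in B,\ I_j=i\}$, and suppose $E(W_j\mid\mathcal F_{j-1})\ge p$ for $j\in J$. Then, outside an event of probability at most*
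$$2\exp\Big(-\frac{mp\,\delta^2}{2v^2+2c\delta+\delta^2}\Big),$$
*some $j\in J$ has $W_j=1$, and the average reward over those rounds is within $\rho h^\kappa+\delta$ of $f_i(x)$ for every $x\in B$.*

*Proof.* Put $\lambda=\delta/(v^2+c\delta)$ and $a=\lambda\delta/2$. Expanding the exponential and using Assumption 2.2 gives
$$E(e^{\pm\lambda\varepsilon_j}\mid\mathcal F_{j-1},X_j,I_j)\le1+\frac{\lambda^2v^2}{2(1-c\lambda)}=1+a.$$
Since $(1+a)e^{-2a}\le1/(1+a)$, it follows that for $j\in J$,
$$E\big(e^{\lambda W_j(\pm\varepsilon_j-\delta)}\mid\mathcal F_{j-1}\big)\le1-\frac{pa}{1+a}.$$
By successive conditioning and Markov's inequality, each of the two events $\sum_{j\in J}W_j(\pm\varepsilon_j-\delta)\ge0$ has probability at most $\exp\{-mpa/(1+a)\}$. This is half the stated bound. Outside both events,
$$\Big|\sum_{j\in J}W_j\varepsilon_j\Big|<\delta\sum_{j\in J}W_j.$$
The strict inequality forces $\sum_{j\in J}W_j>0$ and bounds the average error by $\delta$. Finally, $f_i$ varies by at most $\rho h^\kappa$ on $B$. ∎

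The same proof applies conditionally on the history at the start of a stage.

### A.1. Proof of Proposition 4.1

Note that $z_{\tau+1}=2^{d/2}z_\tau$ and $z_{\tau^*}\le Cn^{-c_*}\log n\le C$. Apply Lemma A.1 to the forced rounds of each arm and each bin of each level, with $p=\underline cu_\tau^d$ and $\delta=z_\tau/4$. Then $np\delta^2=\underline cb_1^2(\log n)^2/16$, and there are at most $Cn$ bins in all. Hence, outside an event of the stated probability,
$$\|\hat\theta_\tau-f\|_\infty\le\rho u_\tau^\kappa+z_\tau/4\quad\text{for every arm and level.}\tag{A.1}$$
The rest of the proof is deterministic.

*Lower bound.* Let $\tilde\tau=\lceil\log_2n/(2\kappa+d)\rceil\in[\tau_*,\tau^*]$. For $\tau\ge\tilde\tau$ we have $\kappa_\tau\le\kappa$, so $b_1>4\rho$ gives
$$\rho u_\tau^\kappa\le z_\tau/4\qquad(\tau\ge\tilde\tau).\tag{A.2}$$
By (A.1) and (A.2), $\|\hat\theta_{\tilde\tau}-\hat\theta_\sigma\|_\infty\le z_{\tilde\tau}/2+z_\sigma/2\le z_\sigma$ for all $\sigma>\tilde\tau$. Thus every arm has $\hat\tau\le\tilde\tau$, and so $\kappa_{\hat\tau}\ge\kappa_{\tilde\tau}\ge\kappa-C/\log n$. This gives the lower bound in (4.1).

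*Upper bound.* Take the self-similar arm, and $n$ large enough that $\tau_*\ge\tau_0$. The operator $K_\tau$ fixes $\hat\theta_\tau$ and does not increase the sup-norm. Therefore
$$\rho_1u_\tau^\kappa<\|K_\tau(f-\hat\theta_\tau)+\hat\theta_\tau-f\|_\infty\le2\|\hat\theta_\tau-f\|_\infty.\tag{A.3}$$
Fix an integer $s\ge1$ with $\rho2^{-s\kappa}\le\rho_1/4$, and let $\sigma=(\hat\tau+s)\wedge\tau^*$. Then $\rho u_\sigma^\kappa\le\rho_1u_{\hat\tau}^\kappa/4+z_\sigma/4$, by the choice of $s$ if $\sigma=\hat\tau+s$ and by (A.2) otherwise. Using (A.3), the definition of $\hat\tau$ and (A.1), we get
$$\tfrac12\rho_1u_{\hat\tau}^\kappa\le\|\hat\theta_{\hat\tau}-\hat\theta_\sigma\|_\infty+\|\hat\theta_\sigma-f\|_\infty\le\tfrac14\rho_1u_{\hat\tau}^\kappa+\tfrac32z_\sigma.$$
Since $z_\sigma\le2^{sd/2}z_{\hat\tau}$, this gives $2^{\hat\tau(\kappa_{\hat\tau}-\kappa)}\le C\log n$. Now $\hat\tau\ge\tau_*$ and $b_2>2\kappa^*+d$, so for large $n$,
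$$\kappa_{\hat\tau}-\kappa\le\frac{\log(C\log n)}{\tau_*\log2}\le\frac{b_2\log\log n}{\log n}.$$
This arm therefore has $\hat\kappa\le\kappa$, and so $k\le\kappa$. ∎

### A.2. Proof of Theorem 5.1

Since $R_N\le wN$ and $\gamma\ge l$, we may assume that $N\ge C$ and $l\log l\le N$. Through (A.7), we condition on a forced sample for which $\kappa/2\le k\le\kappa$. Sums over $j$ run over $nl<j\le N$.

*One covariate value.* Fix $x$. Call stage $t\le T$ *accurate at $x$* if, for every $i\in S_{t-1}(x)$, the average $\bar Y_{t,i}(x)$ exists and is within $2\rho h_t^k$ of $f_i(x)$.

Averaging the two lower bounds in (5.2) gives $\underline c\tilde\pi_t\tilde\gamma_t\rho^2\ge2v^2+2c\rho+\rho^2$. Given the history at the start of stage $t$, apply Lemma A.1 to each $i\in S_{t-1}(x)$, with $B=B_t(x)$, $m=N_t$, $p=\underline ch_t^d\tilde\pi_t$ and $\delta=\rho h_t^k$. Here $\rho h_t^\kappa\le\delta\le\rho$ and $mp\delta^2=\underline c\tilde\pi_t\tilde\gamma_t\rho^2L_t$, so
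$$P(\text{stage }t\text{ is not accurate at }x)\le2le^{-L_t}\le\frac{2l}{Nh_t^q}.\tag{A.4}$$

Suppose a best arm at $x$ is active during a stage $t$ that is accurate at $x$. Its average is within $4\rho h_t^k$ of the largest, so it survives. Every survivor has average at least $f^*(x)-6\rho h_t^k$, and hence gap at most $8\rho h_t^k$ at $x$. Put $e_t=(w\vee16\rho)h_t^k$. By induction, if all stages before $t$ are accurate at $x$, then every arm of $S_{t-1}(x)$ has gap at most $e_t$ at $x$.

Let $t_j(x)$ be the first stage $t\le T$ that either has not ended before round $j$ or was not accurate at $x$. Put $t_j(x)=T+1$ if there is no such stage. The active sets decrease, so when $t_j(x)=t$, every arm active at $x$ in round $j$ has gap at most $e_t$ there. For $t\le T$, the event $t_j(x)=t$ requires that round $j$ lie in stage $t$ or that stage $t$ be inaccurate at $x$. By (A.4),
$$\sum_jP\big(t_j(x)=t\big)\le\gamma L_th_t^{-q}+2lh_t^{-q}\le3\gamma L_th_t^{-q}.\tag{A.5}$$
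For $t=T+1$, the sum is at most $N$.

*Integration.* If $t_j(X_j)=t$ and $r_j>0$, then $0<g(X_j)\le r_j\le e_t$. The function $t_j(\cdot)$ is determined by $\mathcal F_{j-1}$, so it is independent of $X_j$. By (A.5) and Assumption 2.3,
$$\begin{aligned}E\sum_jr_j&\le\sum_{t=1}^{T+1}e_t\int_{\{0<g\le e_t\}}\sum_jP\big(t_j(x)=t\big)\,dP_X(x)\\&\le C\gamma\sum_{t=1}^TL_th_t^{k(1+\alpha)-q}+CNh_T^{k(1+\alpha)}.\end{aligned}\tag{A.6}$$
Since $k\alpha\le d$, we have $q-k(1+\alpha)\ge k\ge\kappa/2$. Also $L_{T-s}\le(1+qs)L_T$. The last sum is therefore at most its final term times $\sum_{s\ge0}(1+qs)2^{-s\kappa/2}\le C$.

By (5.1) and $l\log l\le N$, we have $l\log l\le Nh_T^q\le6^ql\log l$. Hence $L_T\le C\log l$ and $L_Th_T^{-q}\le CN/l$. It follows that
$$E\sum_jr_j\le C\,\frac\gamma l\,Nh_T^{k(1+\alpha)}\le C\,\frac\gamma l\,N\Big(\frac{l\log l}N\Big)^{\beta(k)}.\tag{A.7}$$
When $\kappa$ is known and $k=\kappa$, this is already the rate with no factor of $\log N$.

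*The estimated exponent.* Since $N\le n^{1/c_*}$ and $N$ is large, Proposition 4.1 shows that (4.1) fails with probability at most $l/N$. This event and the forced rounds together cost at most $wl+wnl\le2wnl$.

On (4.1), we have $0\le\kappa-k\le\eta$, where $\eta=(b_2\log\log n+C)/\log n\le\kappa/2$. Taylor's formula, with $c_b=b_2\beta'(\kappa)/c_*$ and $\eta^2\log n\le C$, gives
$$\Big(\frac N{l\log l}\Big)^{\beta(\kappa)-\beta(k)}\le\exp\Big\{\big(\beta'(\kappa)\eta+C\eta^2\big)\frac{\log n}{c_*}\Big\}\le C(\log N)^{c_b}.$$
Averaging (A.7) over the forced sample now proves (5.3).

Finally, $\kappa\alpha\le d$ implies $1-\beta(\kappa)\ge\kappa/(2\kappa+d)\ge c_*$, so $nl\le2\gamma N^{1-\beta(\kappa)}$. Also $c_*(2\kappa+d)\ge\kappa_*$, so $b_2\le(2\kappa^*+d)^2/\kappa$ implies $c_b\le c^*$. Thus (5.4) follows from (5.3). ∎

## Appendix B: Examples

These examples justify Remarks 5.1 and 5.2 and are not used in the proof. Take $d=\kappa=\kappa^*=\alpha=1$, any $\kappa_*\in(0,1)$, uniform covariates and no noise. Let $f_1(x)=\rho x$ and $f_i=0$ for $i\ge2$. Then $g(x)=\rho x$ and $\|K_\tau f_1-f_1\|_\infty=\rho u_\tau/2$, so all the assumptions hold with constants free of $l$.

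**Example B.1.** Let $l=\lfloor N/n\rfloor$. Forced sampling alone has expected regret $(l-1)n\rho/2\sim\rho N/2$. On the other hand, $N(l\log l/N)^{2/3}(\log N)^{c^*}=o(N)$. Hence no constant free of $N$, $l$ and $\gamma$ can serve in (5.4).

**Example B.2.** Let $l=2$ and let $N$ be large. We have $\kappa_{\tau^*}\to\kappa_*$ and $\kappa_{\tau_*}\le1+C/\log n$. Whichever levels are selected, it follows that
$$0<k\le1-\frac{b_2\log\log n-C}{\log n}.$$
For $x\le h_T^k$ and $t\le T$, any average of arm 1 on $B_t(x)$ is at most $\rho(x+h_t)\le2\rho h_t^k$. So arm 2 is never eliminated at such $x$, and it is pulled there with probability at least $0.05$. Given the forced sample, the expected regret is at least
$$0.025\,\rho(N-2n)h_T^{2k}\ge N^{1-\beta(k)}/C.$$
Concavity gives $\beta(k)\le\frac23-\frac29(1-k)$. Therefore $ER_N\ge N^{1/3}(\log N)^{2b_2/(9c_*)}/C$, and $2b_2/(9c_*)=c_b$. This matches (5.3).
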